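# Switching Between Ranking Policies in Bandits with Delay-Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Cella and Cesa-Bianchi, a ranking policy cycles over the top few of $k$ ranked arms, and alternating between two such policies can be better than playing either. We ask how much can be earned by switching freely among all of them. When arms recover within $k$ rounds, we prove that switching gains at most a factor $1+\frac12\log_2 k$, and that the leading term is attained. We then show that, for arbitrary nondecreasing recovery functions, switching along one suitably chosen ranking comes within a factor $1+\ln 4+O(1/k)$ of the optimal policy. The constant $1+\ln 4$ cannot be improved. Neither switching nor reordering the arms gives a constant on its own: the respective worst-case factors are $\Theta(\sqrt k)$ and $(1+o(1))\ln k$. Finally, for any given ranking, the best switching policy can be computed exactly in polynomial time and learned efficiently with regret of order $\sqrt{T\ln T}$.

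## 1 Introduction

Bandits with delay-dependent payoffs model recommendation tasks in which an item loses appeal when it is consumed and regains it over time. On a music streaming platform, for instance, the arms are genres, and the expected reward of a genre grows with the time since the user last heard it. Cella and Cesa-Bianchi (2020) formalized this in their B2DEP model and showed that optimal planning is NP-hard. They proposed to sort the arms by baseline reward and to use one of the *ranking policies* $\pi_1,\dots,\pi_k$, where $\pi_m$ cycles over the first $m$ arms. The best of these is called the ghost policy.

In one of their experiments, the regret against the ghost policy is negative. Their Fact 1 gives the reason: when two ranking policies are both optimal, alternating between them can only increase the reward. In this paper we ask how far this effect goes. A *switching policy* plays one cycle of some $\pi_m$, then one cycle of some $\pi_{m'}$, and so on, at no charge for switching. In the streaming example, the platform has a single playlist, and its only decision is when to restart it from the top.

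In Section 4 we show that the best switching policy for a given ranking has a short period and can be found by dynamic programming. In Section 5 we construct a ranking for which this policy is within a factor $1+\frac{k}{k-1}\ln4$ of the unrestricted optimum.

In Section 6 we prove an inequality that limits the reward of every switching policy. It determines the largest possible gain over the ghost policy, which is $(\frac12+o(1))\log_2k$ when arms recover within $k$ rounds. It also shows that $1+\ln4\approx2.386$ is the exact limiting approximation factor.

Section 7 completes the following table. Each entry is the worst-case ratio between the optimal reward and the best reward in the class, over instances whose arms recover within $k$ rounds.

| | one ranking policy | switching policies |
|---|---|---|
| arms sorted by baseline | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |
| best ordering of the arms | $(1+o(1))\ln k$ | $1+\ln4+o(1)$ |

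All upper bounds hold for arbitrary nondecreasing recovery functions, and all lower bounds use B2DEP instances. Finally, in Section 8 we turn the dynamic program into a learning algorithm.

## 2 Related works

The closest work is that of Cella and Cesa-Bianchi (2020). Their approximation factor for the ghost policy depends on the instance and can vanish, and their Fact 1 does not quantify the benefit of switching. Simchi-Levi et al. (2021) remark that ranking policies come with no constant ratio guarantee. We are not aware of earlier work that determines their worst-case ratio or studies their arbitrary concatenations.

More is known about policies that may interleave the arms freely. Kleinberg and Immorlica (2018) give an approximation scheme for concave recovery functions, and Basu et al. (2019) obtain a $1-1/e$ fraction of the optimum for blocking bandits. For general nondecreasing functions, Simchi-Levi et al. (2021) obtain a constant fraction by assigning a period to each arm, and Papadigenopoulos et al. (2022) obtain $1-1/e$. These policies are not confined to a playlist. Our fraction $1/(1+\ln4)$ is smaller than $1-1/e$, but we prove that no method can guarantee more with one playlist, whatever its running time.

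Laforgue et al. (2022) consider arbitrary cyclic policies in a more general model. Finding the best cycle is NP-hard there, and their learner solves integer programs. Ours competes with a smaller class, over which it optimizes exactly in polynomial time.

Several of our tools are borrowed. Dynamic programming over nested schedules goes back to Love (1972). Power-of-two periods and their randomized rounding come from lot sizing (Roundy, 1985; Teo and Bertsimas, 2001), and powers of two also appear in Simchi-Levi et al. (2021). The balanced choice of a Lagrange multiplier is due to Guha et al. (2010). Lemma 3 is a weighted form of the folklore argument that charges each merge to its smaller part.

## 3 The switching setting

There are $k\ge2$ arms with payoffs in $[0,1]$. If arm $i$ was last pulled $\tau\ge1$ rounds ago, its expected reward is $\mu_i(\tau)$. We assume that $\mu_i(\cdot)$ is nondecreasing and equals the *baseline* $\mu_i$ for all $\tau>d$, where $d\ge1$ is an integer. The first pull of an arm has expected reward $\mu_i$.

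B2DEP is the special case
$$\mu_i(\tau)=\big(1-f(\tau)\,\mathbb I\{\tau\le d_i\}\big)\mu_i ,$$
where $f:\mathbb N\to[0,1]$ is nonincreasing and $d=\max_id_i$. When $f\equiv1$ we call $d_i+1$ the *threshold* of arm $i$: the arm pays its baseline at delays at least this large, and zero otherwise. An arm with $\mu_i=0$ is *null*. Some of our examples have tied baselines. Perturbing them by $\varepsilon$ removes the ties and changes all average rewards by at most $\varepsilon$.

Let $G_T(\pi)$ be the expected reward of policy $\pi$ in $T$ rounds, and let $g^*=\limsup_T\max_\pi G_T(\pi)/T$. We write $H_n=1+\frac12+\dots+\frac1n$.

A *ranking* $\sigma$ is any ordering of the arms, and $\sigma_0$ denotes the ordering by decreasing baseline. Once a ranking is fixed, we number the arms accordingly. The average rewards of $\pi_m$ and of the best ranking policy are
$$g(m)=\frac1m\sum_{i=1}^m\mu_i(m)\qquad\text{and}\qquad g_{\rm rank}(\sigma)=\max_{m\le k}g(m).$$
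In particular, the ghost policy earns $g_{\rm rank}(\sigma_0)$.

A *block* of length $m$ pulls arms $1,\dots,m$ in order, and a switching policy is one that plays a sequence of blocks. A *word* $w=(m_1,\dots,m_q)$ is a nonempty finite sequence of block lengths, with duration $|w|=m_1+\dots+m_q$. If $w$ is repeated forever, every repetition after the first has the same expected reward $R(w)$. Define
$$g_{\rm sw}(\sigma)=\sup_w\frac{R(w)}{|w|}\;\ge\; g_{\rm rank}(\sigma).$$
Every switching policy $\pi$, even an adaptive one, satisfies
$$G_T(\pi)\le T\,g_{\rm sw}(\sigma)+2k. \tag{1}$$
Indeed, on each sample path the completed blocks form a word $w$. The means of their pulls sum to at most $R(w)+k$, because only the first pull of each arm can differ from its counterpart in $R(w)$. The unfinished block adds at most $k$.

Call $w$ *headed* if $m_1=\max_jm_j$. Every word can be rotated into a headed one without changing $R(w)$. For a headed $w$ and $i\le m_1$, cut $w$ just before each letter that is at least $i$, and call the resulting subwords the *$i$-pieces* of $w$. Arm $i$ has the same position in every block containing it, so its delays are the durations of the $i$-pieces. Hence
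$$R(w)=\sum_{i=1}^{m_1}\ \sum_{u\text{ an $i$-piece of }w}\mu_i(|u|). \tag{2}$$

As an example, take $k=2$, $f\equiv1$, $d_1=d_2=2$, $\mu_1=1$ and $\mu_2=\frac12$. Both ranking policies have average reward zero, while the word $(2,1)$ has average reward $\frac16$. For this reason, our comparisons with $g_{\rm rank}$ assume $d<k$. This assumption is made only where it is stated.

## 4 Computing the best switching policy

Switching policies can reach exponentially many configurations of delays. However, the pieces in (2) are nested, and this makes exact planning possible.

**Theorem 1.** *For every ranking $\sigma$, the value $g_{\rm sw}(\sigma)$ is attained by a word of duration at most $kd$. Such a word can be computed with $O(k^4d^2)$ arithmetic operations.*

The running time is polynomial in the size $k(d+1)$ of the table of expected rewards. The proof does not use monotonicity, a fact we need in Section 8.

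*Proof.* Let $w=(m_1,\dots,m_q)$ be headed and let $t_j=m_1+\dots+m_{j-1}$. Call a position $j\ge2$ *free* if $t_j-t_{j'}>d$ for every $j'<j$ with $m_{j'}>m_j$.

Suppose $j$ is free. Let $u$ be the $m_j$-piece starting at $j$, and let $w'$ be $w$ with $u$ deleted. Both words are headed.

- For $i\le m_j$, the $i$-pieces of $w$ are those of $u$ together with those of $w'$.
- For $m_j<i\le m_1$, the word $u$ lies inside a single $i$-piece, which starts more than $d$ rounds before $u$. After the deletion this piece still lasts more than $d$ rounds, so its reward is unchanged.

Thus $R(w)=R(u)+R(w')$ and $|w|=|u|+|w'|$. One of the two shorter words therefore has average reward at least that of $w$.

By iterating, we may assume that no position is free. From each $j\ge2$ we can then move to an earlier position that holds a strictly larger letter and starts at most $d$ rounds before. Starting from $q$, we reach position $1$ in at most $k-m_q$ moves. Hence $|w|\le(k-m_q)d+m_q\le kd$.

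For $1\le m\le k$, $0\le i\le m$ and $1\le L\le kd$, consider the words of duration $L$ whose first letter is $m$ and whose other letters are at most $i$. Let $A_i(m,L)$ be the largest contribution of arms $1,\dots,i$ to (2) among these words, or $-\infty$ if there are none. Then $A_0(m,L)$ is $0$ for $L=m$ and $-\infty$ otherwise. For $i\ge1$,
$$A_i(m,L)=\max\Big\{\mu_i(L)+A_{i-1}(m,L),\ \max_{0<L'<L}\big(A_i(m,L')+A_i(i,L-L')\big)\Big\}.$$
The first term covers the words in which no letter after the first equals $i$. The remaining words are exactly the concatenations described by the second term, and the contributions of arms $1,\dots,i$ add across the cut.

Finally, $g_{\rm sw}(\sigma)=\max_{m,L}A_m(m,L)/L$. The table has $O(k^3d)$ entries, each computed with $O(kd)$ operations, and backtracking recovers the word. ∎

## 5 Approximating the optimum with one ranking

We now show that the prefixes of a single ranking always suffice for a constant approximation.

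**Theorem 2.** *For every instance one can find, with a number of arithmetic operations polynomial in $k$ and $d$, a ranking $\sigma$ such that*
$$g^*\le\Big(1+\frac{k}{k-1}\ln4\Big)\,g_{\rm sw}(\sigma).$$
*If the instance has a null arm, then $g^*\le(1+\ln4)\,g_{\rm sw}(\sigma)$.*

The ranking differs from $\sigma_0$ in two ways. The *least* useful arm comes first, so that the policy can wait by playing blocks of length one. The other arms are sorted by the delay at which we want to pull them.

The proof compares two bounds. For $\lambda\ge0$ let
$$c_i(\lambda)=\max_{\tau\ge1}\frac{\max\{\mu_i(\tau)-\lambda,\,0\}}{\tau},\qquad C(\lambda)=\sum_{i=1}^kc_i(\lambda).$$
When $c_i(\lambda)>0$, let $\tau_i(\lambda)\le d+1$ be the smallest maximizer. The first bound is the standard Lagrangian relaxation.

**Lemma 1.** *For all $\lambda\ge0$, $\ g^*\le\lambda+C(\lambda)$.*

*Proof.* A pull of arm $i$ at delay $\tau$ has mean at most $\lambda+\tau c_i(\lambda)$. Excluding the first pull, the delays of each arm sum to at most $T$. Hence $G_T(\pi)\le T(\lambda+C(\lambda))+k$ for every $\pi$. ∎

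**Lemma 2.** *Fix a ranking $\sigma$, a number $\lambda\ge0$, and positive integers $\tau_2\le\dots\le\tau_n$ with $n\le k$. If*
$$\sum_{i=2}^n\frac{\mu_i(\tau_i)-\lambda}{\tau_i}\ \ge\ \lambda\ln4,$$
*then $g_{\rm sw}(\sigma)\ge\lambda$.*

*Proof.* Draw $U$ uniformly from $[0,1)$. Let $p_i$ be the smallest number of the form $2^{U+j}$, $j\in\mathbb Z$, that is at least $\tau_i$. Then $\log_2(p_i/\tau_i)$ is uniform on $[0,1)$, so $\mathbb E[\tau_i/p_i]=\int_0^12^{-x}dx=1/\ln4$. We can therefore fix $U$ such that
$$\sum_{i=2}^n\frac{\mu_i(\tau_i)-\lambda}{p_i}\ge\lambda. \tag{3}$$

Let $S_1=\{1,2,\dots\}$ and $S_i=\{\lfloor rp_i\rfloor:r=1,2,\dots\}$ for $2\le i\le n$. Each $p_{i+1}$ is an integer multiple of $p_i$, so $S_1\supseteq\dots\supseteq S_n$. Consider the policy whose $j$-th block has length $\max\{i:j\in S_i\}$. It pulls arm $i$ in block $j$ exactly when $j\in S_i$.

For $i\ge2$, consecutive elements of $S_i$ differ by at least $\lfloor p_i\rfloor\ge\tau_i$. Each block lasts at least one round, so every pull of arm $i$ has mean at least $\mu_i(\tau_i)$.

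The first $J$ blocks contain $J/p_i+O(1)$ pulls of arm $i\ge2$. They therefore last
$$T_J=J\Big(1+\sum_{i=2}^n\frac1{p_i}\Big)+O(k)$$
rounds. By (3), their expected reward is at least
$$J\sum_{i=2}^n\frac{\mu_i(\tau_i)}{p_i}-O(k)\ \ge\ \lambda T_J-O(k).$$
Letting $J\to\infty$ and using (1) gives the claim. ∎

*Proof of Theorem 2.* The function $C(\lambda)-\min_ic_i(\lambda)$ is continuous, nonnegative, and zero at $\lambda=1$. Hence some $\lambda\in[0,1]$ satisfies
$$C(\lambda)-\min_ic_i(\lambda)=\lambda\ln4. \tag{4}$$
The left side is piecewise linear. Its breakpoints are among the pairwise intersections of the zero line and the $k(d+1)$ lines $(\mu_i(\tau)-\lambda)/\tau$. So (4) can be solved with polynomially many operations.

Rank first an arm minimizing $c_i(\lambda)$. Follow it by the other arms with $c_i(\lambda)>0$, in nondecreasing order of $\tau_i(\lambda)$, and then by the rest. By (4), Lemma 2 applies with $\tau_i=\tau_i(\lambda)$, and so $g_{\rm sw}(\sigma)\ge\lambda$.

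Since $\min_ic_i(\lambda)\le C(\lambda)/k$, equation (4) gives $C(\lambda)\le\frac k{k-1}\lambda\ln4$. If there is a null arm, the minimum is zero and $C(\lambda)=\lambda\ln4$. Lemma 1 concludes the proof. ∎

When the arms of a B2DEP instance share one delay parameter, the baseline ranking already gives a constant, provided that we switch.

**Theorem 3.** *Every B2DEP instance with $d_1=\dots=d_k<k$ satisfies $g^*\le(2+\ln4)\,g_{\rm sw}(\sigma_0)$. On some such instances, $g_{\rm sw}(\sigma_0)/g_{\rm rank}(\sigma_0)=\Omega(\sqrt{\ln k})$.*

The proof is in the supplementary material.

## 6 Bounding the gain from switching

In this section we limit what any sequence of blocks can earn. For $N\ge1$ define
$$\chi_N(x)=\begin{cases}x+\dfrac x2\log_2\dfrac Nx&\text{if }0<x\le N,\\[4pt] N&\text{if }x>N.\end{cases}$$
Its left derivative at $N$ is $1-1/\ln4>0$, so $\chi_N$ is concave and nondecreasing. For $x\ge1$,
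$$\min\{x,N\}\le\chi_N(x)\le\min\Big\{x\big(1+\tfrac12\log_2N\big),\,N\Big\}. \tag{5}$$

**Lemma 3.** *Fix a ranking, and suppose that $\sum_{i\le\min\{\ell,k\}}\mu_i(\ell)\le\gamma\min\{\ell,N\}$ for all integers $\ell\ge1$. Then every word $w=(m_1,\dots,m_q)$ satisfies*
$$R(w)\le\gamma\sum_{j=1}^q\chi_N(m_j).$$

Note that each block is charged according to its own length only, although its reward depends on the blocks played before it.

*Proof.* Write $\chi=\chi_N$ and $D(a,b)=\chi(a)+\chi(b)-\chi(a+b)$. We first check that
$$D(a,b)\ge\min\{a,b,N\}. \tag{6}$$
By concavity, $D$ is nondecreasing in each argument. So $D(a,b)\ge D(x,x)$ for $x=\min\{a,b,N\}$. If $2x\le N$, then $D(x,x)=x$. Otherwise $y=N/x\in[1,2]$, and $D(x,x)-x=x(1+\log_2y-y)\ge0$.

We may assume that $w$ is headed. For headed words let $E(w)=R(w)-\sum_{i\le m_1}\mu_i(|w|)$. We prove by induction on $q$ that
$$E(w)\le\gamma\Big(\sum_{j=1}^q\chi(m_j)-\chi(|w|)\Big). \tag{7}$$
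For $q=1$ both sides are zero. For $q\ge2$, let $b=\max_{j\ge2}m_j$. Write $w=uv$, where $u$ is nonempty and $v$ begins with $b$. Both $u$ and $v$ are headed, and $\ell=\min\{|u|,|v|\}\ge b$.

For $i\le b$, the $i$-pieces of $w$ are those of $u$ and those of $v$. For $b<i\le m_1$, each of $w$ and $u$ is a single $i$-piece, so arm $i$ contributes nothing to $E(w)$ or $E(u)$. Therefore
$$\begin{aligned}E(w)-E(u)-E(v)&=\sum_{i\le b}\big(\mu_i(|u|)+\mu_i(|v|)-\mu_i(|w|)\big)\\&\le\sum_{i\le b}\mu_i(\ell)&&\text{by monotonicity}\\&\le\gamma\min\{\ell,N\}&&\text{since }b\le\min\{\ell,k\}\\&\le\gamma\,D(|u|,|v|)&&\text{by (6).}\end{aligned}$$
Adding (7) for $u$ and for $v$ gives (7) for $w$.

Finally, $\sum_{i\le m_1}\mu_i(|w|)\le\gamma\min\{|w|,N\}\le\gamma\chi(|w|)$ by (5). Adding this to (7) proves the lemma. ∎

Our lower bounds share one construction. Let $k$ be large, $f\equiv1$ and $B=\lceil\ln^2k\rceil$. A *ladder* of size $n\le k/B$ consists of $n$ arms with baseline $1$ and thresholds $B,2B,\dots,nB$. It has two properties.

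**(L1)** At any common delay $\ell$, the expected rewards of the ladder arms sum to at most $\min\{\ell,nB\}/B$.

**(L2)** Some periodic schedule pulls a fully recovered ladder arm in at least a fraction $1-e^{-H_n/B}$ of the rounds, and leaves the other rounds unused.

Property (L1) is immediate. For (L2) we use random offsets, as in Papadigenopoulos et al. (2022). Give the $i$-th ladder arm an independent uniform residue modulo $iB$, and call it due in the rounds having that residue. Whenever some arm is due, pull one such arm. Every pull is then fully recovered. Each round is used with probability $1-\prod_{i\le n}(1-\frac1{iB})\ge1-e^{-H_n/B}$, so some choice of residues attains this fraction.

We can now quantify Fact 1 of Cella and Cesa-Bianchi.

**Theorem 4.** *If $d<k$, then every ranking $\sigma$ satisfies*
$$g_{\rm sw}(\sigma)\le\big(1+\tfrac12\log_2k\big)\,g_{\rm rank}(\sigma).$$
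*For all large $k$, there is a B2DEP instance with $d<k$ such that*
$$\frac{g_{\rm sw}(\sigma_0)}{g_{\rm rank}(\sigma_0)}\ge\tfrac12\log_2k-\log_2\log_2k-O(1).$$

*Proof.* The sum in the hypothesis of Lemma 3 equals $\ell g(\ell)$ for $\ell\le k$. Because $d<k$, it equals $kg(k)$ for $\ell>k$. The lemma thus applies with $\gamma=g_{\rm rank}(\sigma)$ and $N=k$, and (5) gives the upper bound.

For the lower bound, take a ladder of size $n=\lfloor k/B\rfloor$, ordered by increasing threshold and followed by null arms. By (L1), $g_{\rm rank}(\sigma_0)\le1/B$. Let $x=(H_n-1)/(B\ln4)$ and $\lambda=x/(1+x)$. With $\tau_i=iB$, the sum in Lemma 2 is $(1-\lambda)x\ln4=\lambda\ln4$. Hence $g_{\rm sw}(\sigma_0)\ge\lambda\ge x-x^2$. Since $Bx^2=O(1)$, the ratio is at least
$$Bx-O(1)=\tfrac12\log_2n-O(1)=\tfrac12\log_2k-\log_2\log_2k-O(1).\qquad∎$$

The same lemma shows that the constant of Theorem 2 is optimal.

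**Theorem 5.** *For all large $k$, there is a B2DEP instance with $d<k$ and a null arm such that*
$$g^*\ge\big(1+\ln4-o(1)\big)\max_\sigma g_{\rm sw}(\sigma).$$

The two terms have separate causes. Nested schedules lose a factor $\ln4$ on a ladder. In addition, an unrestricted policy can fill the rounds between ladder pulls with many mediocre arms. A playlist reaches those arms only through long blocks, during which it neglects the ladder.

*Proof.* Take a ladder of size $n=\lfloor k^{1/3}\rfloor$, one null arm, and $K=k-n-1$ *filler* arms with threshold $K$ and baseline
$$\theta=\frac{1+\frac12\log_2(nB)}{B}.$$
Let $y=H_n/B$. As $k\to\infty$, we have $y\sim1/(3\ln k)$ and $\theta\sim y/\ln4$. In particular, $\theta<1$ for large $k$.

Follow the schedule of (L2), and cycle over the fillers in its unused rounds. Every filler pull is fully recovered, so
$$g^*\ge1-e^{-y}+e^{-y}\theta=\big(1+\ln4-o(1)\big)\theta.$$

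Now fix any ranking and any word $w$. Let $M=\lceil\sqrt k\rceil$, and call a block *long* if its length exceeds $M$. We split $R(w)$ into three parts.

- *Ladder arms.* Set the rewards of all other arms to zero. By (L1), Lemma 3 applies with $\gamma=1/B$ and $N=nB$. By (5), the ladder earns at most $\sum_j\min\{\theta m_j,n\}$. We charge $\theta m_j$ to each block that is not long, and $n\le nm_j/M$ to each long block.
- *Fillers outside the top $M$ positions.* These are pulled only in long blocks, and they earn at most $\theta m_j$ in a long block of length $m_j$.
- *Fillers in the top $M$ positions.* The delays of a pulled arm sum to $|w|$ over one period, so each of these fillers earns at most $\theta|w|/K$.

Summing the three parts gives
$$\frac{R(w)}{|w|}\le\theta+\frac nM+\frac{\theta M}K=(1+o(1))\,\theta,$$
because $n/M=O(k^{-1/6})=o(\theta)$. This bound is uniform over rankings and words. ∎

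## 7 Separating switching from reordering

Theorem 2 uses both the freedom to switch and the freedom to choose the ranking. The next result shows that neither can be dropped (proof in the supplementary material).

**Theorem 6.** *Every instance with $d<k$ satisfies*
$$\text{(a)}\quad g^*\le2\lceil\sqrt k\,\rceil\,g_{\rm rank}(\sigma_0),\qquad\qquad\text{(b)}\quad g^*\le(1+H_k)\max_\sigma g_{\rm rank}(\sigma).$$
*For all large $k$, each of the following holds on some B2DEP instance with $d<k$:*
$$\text{(c)}\quad\frac{g^*}{g_{\rm sw}(\sigma_0)}\ge\big(\tfrac14-o(1)\big)\sqrt k,\qquad\text{(d)}\quad\frac{g^*}{\max_\sigma g_{\rm rank}(\sigma)}\ge\ln k-2\ln\ln k-O(1).$$

Since $g_{\rm rank}\le g_{\rm sw}$, parts (a) and (c) give both entries in the first row of the table in Section 1. In particular, the worst-case approximation factor of the ghost policy is $\Theta(\sqrt k)$ when $d<k$.

## 8 Learning the best switching policy

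Suppose that a ranking $\sigma$, the bound $d$ and the horizon $T\ge2$ are given, while the expected rewards are unknown. Theorem 1 lets us run the standard optimistic scheme with doubling episodes (Jaksch et al., 2010) in polynomial time.

A pull of arm $i$ at delay $\tau$ is assigned to the *cell* $(i,\min\{\tau,d+1\})$, and a first pull to $(i,d+1)$. There are $Q=k(d+1)$ cells. Let $\Lambda=\ln(2QT^2)$.

**Algorithm 1** ($\pi_{\rm sw}$). For episodes $e=1,2,\dots$, until round $T$:

1. For each cell $x$, let $N_e(x)$ be the larger of $1$ and its number of pulls so far. Let $\widehat\mu_e(x)$ be its average payoff, or $0$ if it has no pulls.
2. Set $I_e(x)=\min\{1,\ \widehat\mu_e(x)+\sqrt{\Lambda/N_e(x)}\}$.
3. Use Theorem 1 to compute the best word $w_e$ for the reward table $I_e$.
4. Play $w_e$ repeatedly. End the episode after the first block by whose end some cell $x$ has received $N_e(x)$ pulls in this episode.

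**Theorem 7.** *For every switching policy $\pi$ over the ranking $\sigma$,*
$$G_T(\pi)-G_T(\pi_{\rm sw})=O\Big(\sqrt{kdT\ln(kdT)}+k^2d^2\ln T\Big).$$

Up to logarithms, the leading term is $\sqrt d$ times the regret bound of Cella and Cesa-Bianchi, but the benchmark is stronger. On the instances of Theorem 4 and for long horizons, $\pi_{\rm sw}$ earns about $\frac12\log_2k$ times as much as the ghost policy. The proof is in the supplementary material.

## 9 Conclusions

Switching between ranking policies can increase the reward by a logarithmic factor, and the best way to switch can be computed exactly. With a suitable ranking, restarting one playlist guarantees a fraction of the optimal reward that tends to $1/(1+\ln4)$, and no larger fraction can be guaranteed. We leave open whether the factor $k/(k-1)$ in Theorem 2 can be removed when there is no null arm. We also do not know the complexity of maximizing $g_{\rm sw}(\sigma)$ exactly over all rankings.

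# Supplementary Material

## A Proof of Theorem 3

With equal delay parameters, $\mu_i(\tau)=\mu_ih(\tau)$ for a common function $h$. Number the arms according to $\sigma_0$. By continuity, some $\lambda\in[0,1]$ satisfies $\sum_{i\ge2}c_i(\lambda)=\lambda\ln4$. The arms with $c_i(\lambda)>0$ are those with $\mu_i>\lambda$, so they form a prefix of $\sigma_0$.

We claim that $\tau_i=\tau_i(\lambda)$ is nondecreasing along this prefix. It is the smallest maximizer of $(h(\tau)-x_i)/\tau$, where $x_i=\lambda/\mu_i$ is nondecreasing in $i$. Take $i<j$ in the prefix. If $x_i=x_j$, then $\tau_i=\tau_j$. Otherwise, adding the inequalities
$$\frac{h(\tau_i)-x_i}{\tau_i}\ge\frac{h(\tau_j)-x_i}{\tau_j}\qquad\text{and}\qquad\frac{h(\tau_j)-x_j}{\tau_j}\ge\frac{h(\tau_i)-x_j}{\tau_i}$$
gives $(x_j-x_i)(1/\tau_i-1/\tau_j)\ge0$, so $\tau_i\le\tau_j$.

Lemma 2 now gives $g_{\rm sw}(\sigma_0)\ge\lambda$. (If the prefix has fewer than two arms, then $\lambda=0$ and this is trivial.) Moreover, $d<k$ implies
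$$c_1(\lambda)\le\max_{m\le k}\frac{\mu_1(m)}m\le g_{\rm rank}(\sigma_0).$$
By Lemma 1, $g^*\le\lambda+c_1(\lambda)+\lambda\ln4\le(2+\ln4)\,g_{\rm sw}(\sigma_0)$.

For the second claim, take $d_i=k-1$, $\mu_i=1/\sqrt i$ and $f(\tau)=1-\sqrt{\min\{\tau,k\}/k}$. Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, we have $g(m)\le2/\sqrt k$ for all $m$. For large $k$ set
$$\beta=\big\lfloor\tfrac13\sqrt{\ln k}\big\rfloor,\qquad\lambda=\frac\beta{\sqrt k},\qquad n=\Big\lfloor\frac k{4\beta^2}\Big\rfloor,\qquad\tau_i=4\beta^2i .$$
Then $\mu_i(\tau_i)=2\lambda$ for $i\le n$, so the sum in Lemma 2 equals $\lambda(H_n-1)/(4\beta^2)=(\frac94+o(1))\lambda$. This exceeds $\lambda\ln4$ for large $k$. Hence $g_{\rm sw}(\sigma_0)/g_{\rm rank}(\sigma_0)\ge\beta/2$. ∎

## B Proof of Theorem 6

(a) Let $\gamma=g_{\rm rank}(\sigma_0)$, $s=\lceil\sqrt k\,\rceil\le k$ and $\lambda=s\gamma$. Since $d<k$, we have $\sum_i\mu_i=kg(k)\le k\gamma$.

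For $i>s$, the ordering of the baselines gives $\mu_i\le k\gamma/i\le\lambda$, so $c_i(\lambda)=0$. For $i\le s$ and $\tau\le s$, we have $\mu_i(\tau)\le\mu_i(s)\le sg(s)\le\lambda$, so $c_i(\lambda)\le\mu_i/s$. Thus $C(\lambda)\le k\gamma/s\le\lambda$, and Lemma 1 gives $g^*\le2\lambda$.

(b) Let $\lambda=\max_\sigma g_{\rm rank}(\sigma)$. For $m\le k$, let $\mathcal A_m$ be the set of arms with $c_i(\lambda)>0$ and $\tau_i(\lambda)\le m$. Let $V_m=\sum_{i\in\mathcal A_m}\mu_i(\tau_i(\lambda))$ and $V_0=0$.

Cycling over $m$ arms of $\mathcal A_m$ would earn more than $\lambda$ per round, so $|\mathcal A_m|<m$. Ranking these arms first and playing $\pi_m$ then shows that $V_m\le\lambda m$. Since $\tau_i(\lambda)\le d+1\le k$,
$$C(\lambda)\le\sum_{m=1}^k\frac{V_m-V_{m-1}}m=\frac{V_k}k+\sum_{m=1}^{k-1}\frac{V_m}{m(m+1)}\le\lambda H_k .$$
Lemma 1 gives the claim.

(c) Let $f\equiv1$ and $s=\lceil\sqrt k\,\rceil$. Take $s$ arms with baseline $1$ and threshold $k$, two arms with baseline $\frac12$ and threshold $2$, and let the other arms be null. Alternating between the two arms of threshold $2$ shows that $g^*\ge\frac12$.

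In any word over $\sigma_0$, the first $s$ arms together earn at most $s/k$ per round. The next two together earn at most $1$ in each block that reaches them, and such a block lasts more than $s$ rounds. Hence $g_{\rm sw}(\sigma_0)\le s/k+1/s=(2+o(1))/\sqrt k$.

(d) Take a ladder of size $n=\lfloor k/B\rfloor$, and let the other arms be null. By (L1), $g_{\rm rank}(\sigma)\le1/B$ for every $\sigma$. By (L2) and the inequality $1-e^{-y}\ge y-y^2/2$,
$$Bg^*\ge H_n-\frac{H_n^2}{2B}=\ln k-2\ln\ln k-O(1).\qquad∎$$

## C Proof of Theorem 7

Let $\mu(x)$ be the expected reward of cell $x$. Apply the Hoeffding–Azuma inequality with a union bound over cells and sample sizes. With probability at least $1-2QTe^{-2\Lambda}\ge1-1/T$,
$$\mu(x)\le I_e(x)\le\mu(x)+2\sqrt{\Lambda/N_e(x)}\qquad\text{for all }e\text{ and }x. \tag{8}$$
For cells without pulls this holds because $\Lambda\ge1$. The failure of (8) adds at most $1$ to the regret, so we assume (8) from now on.

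Suppose that episode $e$ lasts $T_e$ rounds and pulls cell $x$ exactly $\nu_e(x)$ times. By (8), the average reward of $w_e$ under the table $I_e$ is at least $g_{\rm sw}(\sigma)$. Every complete repetition of $w_e$ after the first has the delays described in (2), and these repetitions cover all but at most $2kd$ rounds of the episode. Hence $\sum_x\nu_e(x)I_e(x)\ge T_e\,g_{\rm sw}(\sigma)-2kd$. By (8),
$$T_e\,g_{\rm sw}(\sigma)-\sum_x\nu_e(x)\mu(x)\le2kd+2\sqrt\Lambda\sum_x\frac{\nu_e(x)}{\sqrt{N_e(x)}}. \tag{9}$$

A block pulls each cell at most once, so the stopping rule ensures $\nu_e(x)\le N_e(x)$. If cell $x$ had $n$ pulls before the episode, it follows that
$$\frac{\nu_e(x)}{\sqrt{N_e(x)}}\le(1+\sqrt2)\big(\sqrt{n+\nu_e(x)}-\sqrt n\big).$$
By telescoping over episodes and the Cauchy–Schwarz inequality over cells, the last terms of (9) sum to at most $5\sqrt{\Lambda QT}$.

Every episode except the last doubles the count of some cell or raises it from zero to one. There are therefore at most $1+Q(1+\log_2T)$ episodes. Summing (9), taking expectations and using (1) completes the proof. ∎
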